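\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\val}{\mathrm{val}}

\title{Persuasion in a Forest: Tight Approximation Ratios\\ for Monotone Supermodular Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian persuasion of receivers arranged in a rooted forest, each of whom observes the signals sent to his descendants. The state and the actions are binary, the prior is part of the input, and the sender's utility is a monotone function of the set of adopters. For supermodular utilities, Zabarnyi (2026) ruled out an FPTAS unless P=NP, already for disjoint chains of three receivers. He also gave a $1/(h+1)$-approximation for forests of depth $h$ and asked for the tight ratio.

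We show that, unless P=NP, the tight ratio is exactly $1/h$ for every $h\ge1$, and exactly $1/(\lfloor h/2\rfloor+1)$ when the forest is a disjoint union of chains. In particular, depth one is solvable in polynomial time, and the threshold for chains of three receivers is $1/2$. For fixed $h\ge2$, improving either ratio by a constant factor requires exponentially many value queries, with no complexity assumption. Submodular utilities behave differently: on every forest, a signaling scheme that can be sampled in polynomial time achieves a constant fraction of the optimum, independently of the depth.
\end{abstract}

\section{Introduction}
A message sent to an employee can usually be read by the employee's supervisors. Anyone who wishes to persuade an organization must therefore account for what each message reveals further up. We determine how the number of tiers affects the computational difficulty of this task.

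\paragraph{A leading example.} A vendor (\emph{sender}) offers a collaboration tool of unknown quality (\emph{state}) to the managers (\emph{receivers}) of several firms. She arranges a trial for each manager, and its outcome is visible to everyone above that manager. If adoption by one unit makes adoption by others more profitable, her utility is supermodular. If the units are substitutes, it is submodular.

\paragraph{The model.} We use the model of Zabarnyi~\cite{Z}, which adds a forest of supervisory relations to private persuasion~\cite{AB,BB}. There are two states, each receiver either adopts or rejects, and the sender maximizes a monotone function of the set of adopters. The depth $h$ of the forest is the largest number of edges on a directed path.

\paragraph{The focus.} The supermodular case is tractable under private persuasion~\cite{AB}. The first main result of~\cite{Z} (Theorem~7 there) is that on forests it has no FPTAS unless P=NP. The accompanying algorithm has ratio $1/(h+1)$. These results leave open every possibility between that ratio and a PTAS for all forests. \textbf{How much of the optimal value can an efficient sender secure at depth $h$?}

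The next example isolates the source of the difficulty. We write $P_\omega$ for probability conditional on the state $\omega$, and $S$ for the set of adopters. Receiver $i$ has a \emph{persuasion level} $\rho_i$: he adopts after an observation $\sigma$ iff $P_0[\sigma]\le\rho_iP_1[\sigma]$.

\begin{example}\label{ex}
Let receiver 1 supervise receiver 2, who supervises receiver 3. Take $(\rho_1,\rho_2,\rho_3)=(\gamma^4,\gamma^2,\gamma^3)$ for a small $\gamma>0$. In state 1, recommend adoption to $\{1,2\}$ with probability $1-\gamma$, and otherwise to $\{3\}$. In state 0, recommend it to $\{1,2\}$, $\{2\}$ and $\{3\}$ with probabilities $(1-\gamma)\gamma^4$, $(1-\gamma)(\gamma^2-\gamma^4)$ and $\gamma^4$, and otherwise to nobody. All recommendations to adopt are followed. Thus, in state 0, receivers 1 and 3 each adopt with probability about $\gamma^4$, while receiver 2 adopts almost as often as possible.

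Making receivers 1 and 3 adopt \emph{together} is much more costly. Every scheme satisfies $P_0[1,3\in S]\le\gamma^4P_1[3\in S]$ and $P_0[2\in S]\le\gamma^2P_1[3\notin S]+\gamma^3$. Hence
\[
\gamma^{-4}P_0[1,3\in S]+\gamma^{-2}P_0[2\in S]\le1+\gamma .
\]
\end{example}

\paragraph{Overview of results.} Our main result settles the supermodular case at every depth (Table~\ref{tab}). Theorem~\ref{thm:hard} gives the lower bounds, and Theorem~\ref{thm:alg} gives matching algorithms, which use binary signals and list the scheme explicitly. Forests of depth one can be solved exactly. At depth two, already for disjoint chains of three receivers, every constant ratio above $1/2$ is NP-hard to achieve. With $n$ receivers and unrestricted depth, so is the ratio $n^{\varepsilon-1}$ for any fixed $\varepsilon>0$. Our hard instances give state 1 a small prior probability $\mu$. Some dependence of this kind is unavoidable, since full revelation has ratio at least $\mu$.

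\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Hierarchy & Algorithm in~\cite{Z} & Hardness in~\cite{Z} & Tight ratio\\
\midrule
Forests of depth $1$ & $1/2$ & none & $1$\\
Disjoint chains of $3$ receivers & $1/3$ & no FPTAS & $1/2$\\
Disjoint chains of depth $h\ge2$ & $1/(h+1)$ & no FPTAS & $1/(\lfloor h/2\rfloor+1)$\\
Forests of depth $h\ge2$ & $1/(h+1)$ & no FPTAS & $1/h$\\
\bottomrule
\end{tabular}
\caption{Polynomial-time approximability for monotone supermodular utilities, assuming P$\ne$NP.}\label{tab}
\end{table}

For monotone submodular utilities,~\cite{Z} obtains the ratio $(1-1/e)/(h+1)$. We remove the dependence on the depth: a scheme that can be sampled in polynomial time has ratio $1/68$ on every forest (Theorem~\ref{thm:sub}). The constant is not optimized, and it improves the earlier ratio only for deep forests. Finally, outside the class of forests, the supermodular case is NP-hard to approximate within $n^{\varepsilon-1}$ even at depth one (Proposition~\ref{pro:dag}).

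\paragraph{Our methodology.} The reduction superimposes $k$ widely separated scales of persuasion levels, which interact as in Example~\ref{ex}. All scales can be served simultaneously if certain pairs of receivers never have to adopt together. Otherwise the scales compete for one unit of probability in state 1. We choose the utility so that avoiding these pairs amounts to coloring a graph. The matching algorithms optimize over marginal adoption probabilities, subject to constraints that involve at most two receivers each. In the submodular case, a dynamic program finds a good family of subtrees, and its table supplies a potential function that bounds the optimal scheme.

\subsection{Related Work}
Bayesian persuasion originates in~\cite{KG}, and its private multi-receiver version was developed in~\cite{AB,BB,DX}. In that version, the approximability threshold for monotone submodular utilities is $1-1/e$~\cite{BB,DX}. The special role of forests was identified in~\cite{BFK}, and algorithms for additive objectives on such hierarchies appear in~\cite{CGX,BTXZ}. Haghtalab, Qiao and Yang~\cite{HQY} show that leaked signals can cost a supermodular sender a factor linear in $n$ relative to private persuasion. That is a loss of value, whereas our lower bounds concern computing the optimum for a given hierarchy.

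The closest work is~\cite{Z}, which to our knowledge contains the best previous bounds for our problems. We borrow three things from it. The thresholds in Example~\ref{ex} are ordered as in its max-cut gadget. Our forest algorithm refines its idea of choosing a random depth in state 1 and imitating state 0 below that depth. Our submodular analysis uses its discretization (Fact~\ref{fact:grid}).

Several other ingredients are known. Nested sets of adopters are used for supermodular persuasion in~\cite{AB}, and we optimize over them through the Lov\'asz extension~\cite{L,GLS}. NP-hardness starts from the coloring gap of~\cite{DKPS}, and the query lower bound uses the hidden-partition method of~\cite{FMV,V}. The submodular algorithm takes small greedy steps in the spirit of~\cite{CCPV}, and it removes adaptivity by the resampling argument of~\cite{BSZ}.

\subsection{Paper Outline}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:super} proves the lower and upper bounds for supermodular utilities. Section~\ref{sec:sub} treats submodular utilities, with one lemma deferred to Appendix~\ref{app}. Section~\ref{sec:dag} considers non-forest hierarchies, and Section~\ref{sec:end} lists open questions.

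\section{Preliminaries}\label{sec:prelim}
The receivers are $[n]=\{1,\dots,n\}$. The state $\omega\in\{0,1\}$ equals 1 with probability $\mu\in(0,1)$. We use $P_\omega$ and $\E_\omega$ for probability and expectation conditional on the state. The sender's utility $u:2^{[n]}\to\mathbb{R}_{\ge0}$ is monotone. It is \emph{supermodular} if $u(A\cup B)+u(A\cap B)\ge u(A)+u(B)$ for all $A,B$, and \emph{submodular} if the reverse inequality always holds.

\paragraph{Hierarchies and signaling schemes.} A hierarchy is a directed acyclic graph on $[n]$. Receiver $i$ \emph{dominates} his proper descendants, and $D_i$ consists of $i$ and the receivers he dominates. In a \emph{forest}, each receiver has at most one parent, and roots have depth 0.

A signaling scheme assigns to each state a distribution over vectors of $n$ signals. Receiver $i$ observes the tuple $\sigma_i$ of signals sent to $D_i$. He adopts iff his posterior probability of state 1 is at least his threshold $t_i\in(0,1]$. In particular, $\sigma_i$ determines the actions of all of $D_i$. The \emph{value} of a scheme is $\E[u(S)]$, where $S$ is the set of adopters, and $V^*$ is the supremum of the values.

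\paragraph{The computational problem.} All numbers are rational, and $u$ is accessed by value queries. Polynomial time refers to $n$ and the bit lengths of the numbers. An algorithm \emph{achieves ratio $c$} if it returns a scheme of value at least $cV^*$ or, in the estimation version, a number in $[cV^*,V^*]$. Our lower bounds apply to both versions. Except in Section~\ref{sec:sub}, schemes are explicit lists of signal vectors with their probabilities, so their values can be computed in polynomial time.

\paragraph{Persuasion levels.} Following~\cite{AB}, put
\[
\rho_i:=\frac{\mu(1-t_i)}{(1-\mu)t_i}.
\]
We allow $\rho_i>1$. Every $\rho_i\ge0$ arises from the threshold $t_i=\mu/(\mu+(1-\mu)\rho_i)$, so we describe instances by their persuasion levels. To \emph{recommend} a random set $R$ means to send the signal 1 to its members and the signal 0 to everyone else.

\begin{lemma}\label{lem:ob}
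The following hold in every hierarchy.
\begin{enumerate}[label=(\alph*)]
\item If an event $\mathcal E$ is determined by $\sigma_i$, then $P_0[\mathcal E,\ i\in S]\le\rho_iP_1[\mathcal E,\ i\in S]$.
\item Suppose that the sender recommends $R$, and that
\begin{equation}\label{eq:ob}
P_0[R\cap D_i=Q]\le\rho_i\,P_1[R\cap D_i=Q]\qquad\text{whenever } i\in Q\subseteq D_i .
\end{equation}
Then $S\supseteq R$ with probability 1.
\end{enumerate}
\end{lemma}
\begin{proof}
For an event $\mathcal F$ of positive probability, Bayes' rule shows that $\Pr[\omega=1\mid\mathcal F]\ge t_i$ iff $P_0[\mathcal F]\le\rho_iP_1[\mathcal F]$. For (a), take $\mathcal F=\mathcal E\cap\{i\in S\}$. This event is determined by $\sigma_i$, and the posterior is at least $t_i$ throughout it. For (b), take $\mathcal F=\{R\cap D_i=Q\}$.
\end{proof}

We use the following two known results.

\begin{fact}[Dinur, Khot, Perkins and Safra~\cite{DKPS}]\label{fact:col}
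For every integer $r\ge3$ and every $\gamma>0$, it is NP-hard to distinguish the following cases for a graph on $m$ vertices: (YES) some $r$ disjoint independent sets cover at least $(1-\gamma)m$ vertices; (NO) every independent set has at most $(r^{-2}+\gamma)m$ vertices.
\end{fact}

\begin{fact}[Zabarnyi~{\cite[Lemmas 3 and 6]{Z}}]\label{fact:grid}
On a forest, some optimal scheme uses finitely many signals and induces only posteriors in $\{0,t_1,\dots,t_n,1\}$.
\end{fact}

\section{The Supermodular Case}\label{sec:super}
\subsection{Hardness of the Supermodular Case}\label{sub:hard}

\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,1)$ and an integer $h\ge2$. Unless P=NP, no polynomial-time algorithm for monotone supermodular utilities achieves any of the following:
\begin{enumerate}[label=(\alph*)]
\item ratio $(1+\varepsilon)/h$ on forests of depth at most $h$;
\item ratio $(1+\varepsilon)/(\lfloor h/2\rfloor+1)$ on disjoint unions of chains of depth at most $h$;
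\item ratio $n^{\varepsilon-1}$ on disjoint unions of chains of unrestricted depth.
\end{enumerate}
This remains true if a circuit computing $u$ is given. With access to $u$ only by value queries, achieving (a) or (b) with probability at least $2/3$ requires $2^{\Omega(n)}$ queries, unconditionally.
\end{theorem}

All parts follow from one construction, which we describe first.

\paragraph{The instance.} Fix integers $k,q\ge2$, a rational $\eta\in(0,1/10)$, and a set $U$ of size $m$. Let $f(B,W)\in[0,m]$ be defined for $B,W\subseteq U$. Assume that $f$ is monotone and supermodular as a set function on two disjoint copies of $U$. Set
\[
\delta:=\frac{\eta^2}{2kq},\qquad \mu:=\frac{\eta\delta^k}{k}.
\]
For each $v\in U$, create
\begin{itemize}
\item \emph{buyers} $b_{v,1},\dots,b_{v,k}$, where $b_{v,s}$ has persuasion level $\delta^s$;
\item \emph{witnesses} $w_{v,2},\dots,w_{v,k}$, where $w_{v,s}$ has persuasion level $q\delta^s/\eta$.
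\end{itemize}
Thus $n=(2k-1)m$. Given $S$, let $B_s:=\{v:b_{v,s}\in S\}$ and $W_s:=\{v:w_{v,s}\in S\}$. The sender's utility is
\[
u(S):=\frac1m\Big(\delta^{-1}|B_1|+\sum_{s=2}^k\delta^{-s}f(B_s,W_s)\Big).
\]
It is monotone and supermodular, and $0\le u\le k\delta^{-k}$.

Call a hierarchy on these receivers \emph{admissible} if it has three properties. Receivers of different elements of $U$ are incomparable. Every buyer of $v$ dominates every witness of $v$. Among the buyers of $v$, and among the witnesses of $v$, domination can only go from a larger index to a smaller one.

We need two admissible forests. In both, the buyers form a path $b_{v,k}\to\dots\to b_{v,1}$. In the \emph{tree hierarchy}, the witnesses of $v$ are children of $b_{v,1}$, and the depth is $k$. In the \emph{chain hierarchy}, the path continues as $b_{v,1}\to w_{v,k}\to\dots\to w_{v,2}$, and the depth is $2k-2$.

\begin{lemma}\label{lem:gap}
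For every admissible hierarchy:
\begin{enumerate}[label=(\roman*)]
\item If some partition $U_1,\dots,U_q$ of $U$ satisfies $\sum_cf(U_c,U\setminus U_c)\ge(1-2\eta)m$, then $V^*\ge(1-5\eta)k$. Empty parts are allowed.
\item If $f(B,W)\le|B\cap W|$ for all $B,W$, then $V^*\le1+2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In state 1, recommend all buyers with probability $1-\eta$, and all witnesses with probability $\eta$. In state 0, for each $(s,c)\in[k]\times[q]$, recommend
\[
R_{s,c}:=\{b_{v,s'}:v\in U_c,\ 1\le s'\le s\}\cup\{w_{v,s'}:v\notin U_c,\ 2\le s'\le s\}
\]
with probability $p_s:=(1-\eta)(1-\delta)\delta^s$. These probabilities sum to at most $q\delta<1$. With the remaining probability, recommend nobody.

In either state, a recommended buyer $i$ sees that the recommended members of $D_i$ are exactly its buyers. A recommended witness $i$ sees that all of $D_i$ is recommended. So each receiver has only one observation in which he is recommended, and \eqref{eq:ob} reduces to $P_0[i\in R]\le\rho_iP_1[i\in R]$. This holds because
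\[
P_0[b_{v,s}\in R]=\sum_{s'\ge s}p_{s'}\le\delta^s(1-\eta),\qquad
P_0[w_{v,s}\in R]\le q\sum_{s'\ge s}p_{s'}\le\frac{q\delta^s}{\eta}\cdot\eta .
\]
Hence $S\supseteq R$. Counting only the $s$-th summand of $u(R_{s,c})$ gives
\[
V^*\ge(1-\mu)\sum_{s=1}^kp_s\delta^{-s}(1-2\eta)\ge(1-5\eta)k,
\]
where we used $\mu,\delta\le\eta$.

(ii) Fix any scheme. Let $\tau_v$ be the largest $s$ with $w_{v,s}\in S$, and let $\tau_v=1$ if there is none. The assumption on $f$ gives
\[
\E_0[u(S)]\le\frac1m\sum_{v\in U}\sum_{s=1}^k\delta^{-s}P_0[b_{v,s}\in S,\ \tau_v\ge s].
\]
The observation of any buyer of $v$ determines $\tau_v$. By Lemma~\ref{lem:ob}(a),
\begin{align*}
P_0[b_{v,s}\in S,\ \tau_v\ge s]
&\le P_0[b_{v,s}\in S,\ \tau_v=s]+\sum_{s'>s}P_0[w_{v,s'}\in S]\\
&\le\delta^sP_1[\tau_v=s]+\frac{2q\delta^{s+1}}{\eta}
=\delta^s\Big(P_1[\tau_v=s]+\frac\eta k\Big).
\end{align*}
Since $\sum_sP_1[\tau_v=s]=1$, we get $\E_0[u(S)]\le1+\eta$. State 1 contributes at most $\mu k\delta^{-k}=\eta$ to the value.
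\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For (a), use the tree hierarchy with $k=h$. For (b), use the chain hierarchy with $k=\lfloor h/2\rfloor+1$. In both cases, choose $\eta$ so small that
\begin{equation}\label{eq:eta}
(1+\varepsilon)(1-5\eta)>1+3\eta .
\end{equation}
Then ratio $(1+\varepsilon)/k$ suffices to distinguish the two cases of Lemma~\ref{lem:gap}.

\paragraph{Step 1: Encoding graph coloring.} Apply Fact~\ref{fact:col} with $r=\lceil2/\eta\rceil$ and $\gamma=r^{-2}$. Let $U$ be the vertex set of the graph, and let $N(v)$ be the set of neighbors of $v$. Take $q=r+1$ and
\[
f(B,W):=\max\{0,\ |T(B,W)|-2m/r^2\},\qquad T(B,W):=\{v\in B:N(v)\subseteq W\}.
\]
The function $|T(B,W)|$ is a sum of products of indicator variables, so it is monotone and supermodular. Composing it with a nondecreasing convex function preserves both properties: at a larger set, both its value and its nonnegative increment from adding an element are at least as large. Thus $f$ is as required, and a circuit for $u$ can be built in polynomial time.

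In the YES case, let $U_1,\dots,U_r$ be the independent sets, and let $U_q$ contain the remaining vertices. For $c\le r$ we have $T(U_c,U\setminus U_c)=U_c$. Therefore
\[
\sum_cf(U_c,U\setminus U_c)\ge(1-r^{-2})m-2m/r\ge(1-2\eta)m,
\]
and Lemma~\ref{lem:gap}(i) applies.

In the NO case, observe that $T(B,W)\setminus W$ is independent, since all neighbors of its members lie in $W$. Hence $|T(B,W)|\le2m/r^2+|B\cap W|$, and Lemma~\ref{lem:gap}(ii) applies. This proves (a) and (b).

\paragraph{Step 2: Letting the depth grow.} Repeat Step 1 with the chain hierarchy, $\eta=1/20$ and $k=m^{\lceil2/\varepsilon\rceil}$. All numbers have $O(k\log k)$ bits, so the reduction remains polynomial. The NO case has $V^*\le1.1$, and the YES case has $V^*\ge3k/4$. As $k\le n\le2km$, for $m\ge3$ we have
\[
n^{\varepsilon-1}\cdot\frac{3k}4\ge\frac{3k^\varepsilon}{8m}\ge\frac{3m}8>1.1 .
\]
This proves (c).

\paragraph{Step 3: Hiding a partition.} Return to the constants $k,\eta$ of (a) or (b), and take $q=2$. Partition $U$ into $U_1,U_2$ by independent fair coins. For $c=1,2$, let $X_c:=|B\cap U_c|+|W\setminus U_c|-m/2$, and define
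\[
f_0:=\max\{0,\ X_1+X_2\},\qquad f_1:=\max\{0,\ X_1+X_2,\ X_1-\eta m,\ X_2-\eta m\}.
\]
Both functions are monotone and take values in $[0,m]$. The function $f_0=\max\{0,|B|+|W|-m\}$ is supermodular, does not depend on the partition, and satisfies the hypothesis of Lemma~\ref{lem:gap}(ii). Next,
\[
f_1=\max_{z\in\{0,1\}^2}\big(z_1X_1+z_2X_2-\eta m(z_1+z_2-2z_1z_2)\big).
\]
The maximand is a quadratic polynomial in $z$ and the indicators of $B,W$, with nonnegative quadratic coefficients. It is therefore jointly supermodular. Taking the meet and the join of two maximizers shows that $f_1$ is supermodular. Also $f_1(U_c,U\setminus U_c)\ge m/2-\eta m$, so $f_1$ satisfies the hypothesis of Lemma~\ref{lem:gap}(i).

Let $u_0\le u_1$ be the resulting utilities. If $|X_1-X_2|\le2\eta m$, then $X_c-\eta m\le(X_1+X_2)/2\le f_0$, so $f_1=f_0$. For fixed $B,W$, the difference $X_1-X_2$ is a sum of $m$ independent mean-zero variables in $[-1,1]$. Hoeffding's inequality and a union bound give, for each fixed $S$,
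\[
\Pr[u_1(S)\ne u_0(S)]\le\beta:=2ke^{-2\eta^2m}.
\]
Run an algorithm that makes at most $M$ queries on $u_0$ and on $u_1$, with the same random bits. The first run is independent of the partition, so the runs coincide with probability at least $1-M\beta$.

If the algorithm returns a number, then by \eqref{eq:eta} no answer is correct for both utilities. Hence $M\beta\ge1/3$. If it returns a scheme, consider the output of the first run. Its value under $u_0$ is at most $1+2\eta$. Passing to $u_1$ increases this value by at most $\beta k\delta^{-k}$ in expectation, while success on $u_1$ requires a value above $1+3\eta$. Markov's inequality gives $M\beta+\beta k\delta^{-k}/\eta\ge2/3$. In both cases, $M=2^{\Omega(m)}=2^{\Omega(n)}$.
\end{proof}

\subsection{Approximate Tractability of the Supermodular Case}

\begin{theorem}\label{thm:alg}
Let $u$ be monotone and supermodular, and let $h\ge1$. On a forest of depth at most $h$, a scheme with binary signals and ratio $1/h$ can be computed in polynomial time. If the forest is a disjoint union of chains, the same holds with ratio $1/(\lfloor h/2\rfloor+1)$.
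\end{theorem}

The algorithm of~\cite{Z} competes with the private optimum. We use a smaller benchmark, which records one more fact: if a supervisor adopts without his subordinate in state 0, the same must happen sufficiently often in state 1.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We may assume $h\le n$. Throughout, $\theta$ is uniform on $(0,1]$.

\paragraph{Step 1: A concave relaxation.} The Lov\'asz extension of $u$ is $\hat u(x):=\E[u(\{i:x_i\ge\theta\})]$ for $x\in[0,1]^n$. It agrees with $u$ on indicator vectors. For supermodular $u$, it is the minimum of affine functions indexed by the orderings of $[n]$, and sorting $x$ finds a minimizing one~\cite{L}. The ellipsoid method~\cite{GLS} therefore solves the following program over $x,y\in[0,1]^n$ exactly in polynomial time:
\begin{align}
\max\quad&(1-\mu)\hat u(x)+\mu\hat u(y)\notag\\
\text{s.t.}\quad&x_i\le\rho_iy_i&&\text{for every }i,\label{eq:c1}\\
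&x_j-x_i\le\rho_j(1-y_i)&&\text{whenever $j$ dominates $i$}.\label{eq:c2}
\end{align}
Given any scheme, set $x_i=P_0[i\in S]$ and $y_i=P_1[i\in S]$. Lemma~\ref{lem:ob}(a) gives \eqref{eq:c1}. It also gives \eqref{eq:c2}, since
\[
x_j-x_i\le P_0[j\in S,\ i\notin S]\le\rho_jP_1[i\notin S].
\]
By Jensen's inequality, the objective at $(x,y)$ is at least the value of the scheme. So the optimum of the program is at least $V^*$.

From now on, $(x,y)$ is an optimal solution. For real $z$, write $X(z):=\{i:x_i\ge z\}$ and $Y(z):=\{i:y_i\ge z\}$.

\paragraph{Step 2: Rounding on forests.} In state 0, recommend $X(\theta)$ with probability $1/h$, and otherwise nobody. In state 1, draw $l\in\{0,\dots,h-1\}$ uniformly and independently of $\theta$. Recommend all receivers of depth less than $l$. In addition, for each $j$ of depth $l$, recommend $X(\theta_j)\cap D_j$, where
\[
\theta_j:=x_j-\rho_j(1-\theta).
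\]

We claim that $R\supseteq Y(\theta)$ in state 1. Each $j$ of depth $l$ is recommended, because $\theta_j\le x_j$. If such a $j$ dominates $i$ and $\theta\le y_i$, then \eqref{eq:c2} gives $\theta_j\le x_j-\rho_j(1-y_i)\le x_i$. So $i$ is recommended as well, which proves the claim.

We verify \eqref{eq:ob}. A receiver $i$ of depth $h$ is a leaf, and $P_0[i\in R]\le x_i\le\rho_iy_i\le\rho_iP_1[i\in R]$. Now let $j$ have depth less than $h$, and let $j\in Q\subseteq D_j$. Let $\ell$ be the length of $\{z\in(0,x_j]:X(z)\cap D_j=Q\}$. Then $P_0[R\cap D_j=Q]=\ell/h$. If $\rho_j=0$, then $x_j=0$ and $\ell=0$. Otherwise, $\theta_j$ is uniform on $(x_j-\rho_j,x_j]$, which contains $(0,x_j]$ by \eqref{eq:c1}. Considering only the event that $l$ is the depth of $j$ gives $P_1[R\cap D_j=Q]\ge\ell/(h\rho_j)$, as needed.

Thus the value is at least $(1-\mu)\hat u(x)/h+\mu\hat u(y)\ge V^*/h$.

\paragraph{Step 3: Rounding on chains.} Put $k=\lfloor h/2\rfloor+1$, so each chain has at most $2k$ receivers. Before solving the program, pad each chain to exactly $2k$ receivers by adding dummies at its top. The utility ignores the dummies and no original receiver observes their signals, so the problem is unchanged.

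In state 0, recommend $X(\theta)$ with probability $1/k$, and otherwise nobody. List the members of a chain as $e_1,\dots,e_{2k}$ in nondecreasing order of $x$. Put $\xi_0=0$, $\xi_a=x_{e_a}$ and $A_a=\{e_a,\dots,e_{2k}\}$. In state 0, the recommended part of the chain is $A_a$ with probability $(\xi_a-\xi_{a-1})/k$, and it is empty with the remaining probability.

For odd $a$, let $r_a$ be the least $\rho_j$ among the receivers $j\in A_{a+1}$ that dominate $e_a$. By \eqref{eq:c1}, $r_a\ge\xi_{a+1}$. Put $\beta_a:=(\xi_{a+1}-\xi_a)/r_a$, with $\beta_a:=0$ if there is no such $j$ or if $\xi_{a+1}=\xi_a$. Applying \eqref{eq:c2} to the minimizing $j$ and to $e_a$ gives
\begin{equation}\label{eq:beta}
\beta_a\le1-y_{e_a}.
\end{equation}
In state 1, draw $\theta$ and an independent uniform odd $a\in[2k]$, both common to all chains. In each chain, recommend $A_a$ if $\theta\le1-\beta_a$, and $A_{a+1}$ otherwise. When $a=1$, \eqref{eq:beta} implies $R\supseteq Y(\theta)$. Hence $\E_0[u(R)]\ge\hat u(x)/k$ and $\E_1[u(R)]\ge\hat u(y)/k$, and it remains to verify \eqref{eq:ob}.

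By linearity, it suffices to check the contribution of the pair $A_a,A_{a+1}$ for each odd $a$. Omitting the common factor $1/k$, these two sets have masses $\xi_a-\xi_{a-1}$ and $\xi_{a+1}-\xi_a$ in state 0, and masses $1-\beta_a$ and $\beta_a$ in state 1. There are three cases for $j\in A_a$.
\begin{itemize}
\item If $j=e_a$, only $A_a$ matters, and $\xi_a\le\rho_jy_j\le\rho_j(1-\beta_a)$.
\item If $j\in A_{a+1}$ does not dominate $e_a$, he cannot distinguish the two sets. Their total mass is 1 in state 1, and at most $\xi_{a+1}\le x_j\le\rho_j$ in state 0.
\item If $j\in A_{a+1}$ dominates $e_a$, then $\rho_j\beta_a\ge r_a\beta_a=\xi_{a+1}-\xi_a$, and $\rho_j(1-\beta_a)\ge r_a-r_a\beta_a\ge\xi_a$.
\end{itemize}

Finally, in both roundings, $R$ is monotone in $\theta$ once the state and the discrete random choice are fixed. It then takes at most $n+1$ values, so the schemes can be listed in polynomial time.
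\end{proof}

\section{Approximate Tractability of the Submodular Case}\label{sec:sub}

\begin{theorem}\label{thm:sub}
For a monotone submodular utility and a forest of any depth, there is a signaling scheme of value at least $V^*/68$ whose signals can be sampled in polynomial time, given the instance and the state.
\end{theorem}

We first reduce the problem to state 0. Let $Z:=\{i:\rho_i>1\}$ and $I:=\{i:0<\rho_i\le1\}$. For integers $s\ge0$, put $I_s:=\{i\in I:\rho_i>2^{-s-1}\}$. Let $K$ be the least $s$ with $I_s=I$; it is polynomial in the input length. The function $\bar u(S):=u(S\setminus Z)-u(\emptyset)$ is monotone and submodular, vanishes at $\emptyset$, and satisfies $u(S)\le u(Z)+\bar u(S)$.

Form an auxiliary instance with utility $\bar u$ by rounding the persuasion levels in $I$ up to powers of two and setting those in $Z$ to 1. Fix an optimal scheme for it as in Fact~\ref{fact:grid}, with adopter set $S^*$. Let $\Lambda:=\E_0[\bar u(S^*\cap I)]$. Rounding only helps to persuade receivers outside $Z$, and a receiver with $\rho_i=0$ never adopts in state 0. Therefore
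\begin{equation}\label{eq:split}
V^*\le u(Z)+\mu u([n])+(1-\mu)\Lambda .
\end{equation}
Revealing nothing secures the first term, and full revelation secures the second.

For the third term we use the following objects. A \emph{piece} is a nonempty set $C$ of receivers that is connected in the forest, and $\tp(C)$ is its member closest to the root. A \emph{layout} $\mathcal P$ is a collection of pairs $(C,s)$, with disjoint pieces $C$ and \emph{scales} $s\in\{0,\dots,K\}$, such that $s>s'$ whenever $(C,s),(C',s')\in\mathcal P$ and $\tp(C)$ dominates $\tp(C')$. For a set function $g$, put
\[
\val_g(\mathcal P):=\sum_{(C,s)\in\mathcal P}2^{-s}g(C\cap I_s).
\]

\begin{lemma}\label{lem:layout}
Given value queries to a monotone submodular $g$ with $g(\emptyset)=0$, one can compute in polynomial time a layout $\mathcal P$ with $\val_g(\mathcal P)\ge\frac18\E_0[g(S^*\cap I)]$.
\end{lemma}

The algorithm is a dynamic program that needs no knowledge of $S^*$. For the proof, see Appendix~\ref{app}.

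\begin{proof}[Proof of Theorem~\ref{thm:sub}]
A \emph{draw} from a layout selects at most one of its pairs, with $(C,s)$ selected with probability $2^{-s}/(4n)$. This is possible because there are at most $n$ pairs. The \emph{outcome} is $C\cap I_s$, or $\emptyset$ if no pair is selected. We write $\bar u(A\mid B):=\bar u(A\cup B)-\bar u(B)$.

\paragraph{Step 1: Choosing the layouts.} Start with $Y_0=\emptyset$. For $t=1,\dots,n$, apply Lemma~\ref{lem:layout} to $g_t:=\bar u(\cdot\mid Y_{t-1})$ to obtain $\mathcal P_t$. Draw an outcome $X'_t$ from it, and set $Y_t=Y_{t-1}\cup X'_t$. Conditional on the earlier draws, the expected gain in round $t$ is
\[
\frac{\val_{g_t}(\mathcal P_t)}{4n}\ge\frac{\Lambda-\bar u(Y_{t-1})}{32n}.
\]
Summing over $t$ and using $Y_{t-1}\subseteq Y_n$ gives $\E[\bar u(Y_n)]\ge\Lambda/33$.

\paragraph{Step 2: Drawing again.} Given Step 1, draw a fresh outcome $X_t$ from each $\mathcal P_t$, independently. Let $R_t:=X_1\cup\dots\cup X_t$ and $J_t:=R_t\cup Y_t$. Conditional on all draws with index below $t$, the sets $X_t$ and $X'_t$ have the same distribution. By submodularity,
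\[
\E[\bar u(J_t)-\bar u(J_{t-1})]\le2\,\E[\bar u(X_t\mid J_{t-1})]\le2\,\E[\bar u(X_t\mid R_{t-1})].
\]
Summing gives $\E[\bar u(R_n)]\ge\frac12\E[\bar u(Y_n)]\ge\Lambda/66$.

\paragraph{Step 3: Signaling.} The sender performs Steps 1 and 2 independently of the state, and announces the layouts to everyone. Each receiver also gets $n$ bits. His $t$-th bit is 1 iff the fresh draw from $\mathcal P_t$ selected a piece $C$ and he belongs to $D_{\tp(C)}$. In state 1 there is one change: the sender picks a uniform $t^*\in[n]$ and sets everyone's $t^*$-th bit to 1.

We claim that all of $R_n$ adopts in state 0. Condition on the layouts, and suppose that $i\in X_t=C\cap I_s$. Then the $t$-th bits of all of $D_i$ equal 1. Let $\pi$ be the probability of this event in state 0. It occurs exactly when the selected piece has its top on the path from the root to $i$. The pieces are disjoint and $C$ is connected, so $\tp(C)$ is the lowest such top. The corresponding scales are thus distinct and at least $s$, whence
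\[
\pi\le\frac{2\cdot2^{-s}}{4n}=\frac{2^{-s-1}}n .
\]
The rounds are independent given the layouts. Considering only the event $t^*=t$, we see that the observation of $i$ is at least $1/(n\pi)\ge2^{s+1}$ times as likely in state 1 as in state 0. Since $\rho_i>2^{-s-1}$, he adopts.

This scheme therefore has value at least $(1-\mu)\Lambda/66$. By a public lottery, use it with probability $66/68$, reveal nothing with probability $1/68$, and reveal the state with probability $1/68$. Inequality~\eqref{eq:split} completes the proof.
\end{proof}

\section{Hardness of the Supermodular Case in the Non-Forest Setting}\label{sec:dag}
Forests of depth one are exactly solvable by Theorem~\ref{thm:alg}. Allowing a receiver to have several supervisors changes this drastically.

\begin{proposition}\label{pro:dag}
Fix $\varepsilon\in(0,1)$. Unless P=NP, no polynomial-time algorithm achieves ratio $n^{\varepsilon-1}$ for monotone supermodular utilities on hierarchies in which every directed path has at most one edge.
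\end{proposition}
\begin{proof}
In the instance of Subsection~\ref{sub:hard}, draw an edge from each buyer of $v$ to each witness of $v$, and no other edges. This hierarchy is admissible. Lemma~\ref{lem:gap} and Steps 1 and 2 in the proof of Theorem~\ref{thm:hard} apply unchanged.
\end{proof}

\section{Conclusions and Future Work}\label{sec:end}
For monotone supermodular utilities, the approximability threshold on forests of depth $h\ge1$ is $1/h$ unless P=NP, which answers the question of~\cite{Z} for this class. For monotone submodular utilities, we determine the threshold only up to a constant factor. We do not know whether the ratio $1-1/e$ of private persuasion is attainable on all forests. It also remains open to find the tight supermodular ratio for a fixed prior, and to extend the algorithms to more than two states.

\appendix
\section{Proof of Lemma~\ref{lem:layout}}\label{app}
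\begin{proof}[Proof of Lemma~\ref{lem:layout}]
Write $g_s(C):=2^{-s}g(C\cap I_s)$. This function is monotone and subadditive. Let $\ch(i)$ be the set of children of $i$. For a piece $C$, let $\partial C$ be the set of receivers outside $C$ whose parent is in $C$. For $j\in D_i$, let $(i,j]$ be the path from $i$ to $j$ with $i$ removed.

\paragraph{Step 1: The dynamic program.} Set $A_{i,-1}=0$. For $s=0,\dots,K$, and for $i$ from the leaves upward, compute
\begin{equation}\label{eq:dp}
A_{i,s}:=\max\Big\{A_{i,s-1},\ \sum_{c\in\ch(i)}A_{c,s},\ g_s(C_{i,s})+\sum_{j\in\partial C_{i,s}}A_{j,s-1}\Big\},
\end{equation}
where $C_{i,s}$ is a piece with top $i$, defined as follows. Put
\[
d_{j,s}:=A_{j,s}-A_{j,s-1}\ge0,\qquad e_{j,s}:=A_{j,s-1}-\sum_{c\in\ch(j)}A_{c,s-1}\ge0 .
\]
When $s$ is fixed, we omit it from these symbols and write $e(C):=\sum_{j\in C}e_j$. Let $\psi_j:=d_j+e_j$ and $\phi_j:=d_j/\psi_j$, with $\phi_j:=1$ if $\psi_j=0$. Define
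\[
\phi(i,j):=\prod_{l\in(i,j]}\phi_l,\qquad C_{i,s}:=\{j\in D_i:\phi(i,j)\ge1/2\}.
\]
This set is a piece with top $i$, and it depends only on entries computed before $A_{i,s}$.

By induction, $A_{i,s}$ is the value of a layout inside $D_i$ with scales at most $s$. Backtracking thus yields, in polynomial time, a layout $\mathcal P$ with $\val_g(\mathcal P)=\sum_{i\text{ root}}A_{i,K}$. The second option in \eqref{eq:dp} also implies
\begin{equation}\label{eq:flow}
\sum_{c\in\ch(j)}\phi_c\psi_c=\sum_{c\in\ch(j)}d_c\le\psi_j .
\end{equation}

\paragraph{Step 2: Bounding the chosen pieces.} Fix $i,s$ and write $H=C_{i,s}$. We show from the leaves upward that every $j\in H$ satisfies
\[
e\big((H\cap D_j)\setminus\{j\}\big)\le(2\phi(i,j)-1)\psi_j .
\]
For a child $c\in H$ of $j$, the induction hypothesis gives
\[
e(H\cap D_c)\le e_c+(2\phi(i,j)\phi_c-1)\psi_c=(2\phi(i,j)-1)d_c .
\]
Summing over these children proves the claim, by \eqref{eq:flow} and $\phi(i,j)\ge1/2$. In particular, $e(H\setminus\{i\})\le\psi_i$. The sum $e(H)$ telescopes to $A_{i,s-1}-\sum_{j\in\partial H}A_{j,s-1}$. Hence the third option in \eqref{eq:dp} gives
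\begin{equation}\label{eq:chosen}
g_s(C_{i,s})\le d_i+e(H)\le2\psi_i .
\end{equation}

\paragraph{Step 3: Bounding all pieces.} We prove by induction on $|C|$ that every piece $C$ with top $i$ satisfies
\begin{equation}\label{eq:all}
g_s(C)\le2\psi_i+4e(C\setminus\{i\})\le2d_i+4e(C).
\end{equation}
The second inequality is immediate. For the first, let $F:=C\cap\partial C_{i,s}$ and $T:=\bigcup_{j\in F}(i,j]\subseteq C\setminus\{i\}$. No member of $F$ dominates another. Induction from the leaves using \eqref{eq:flow} therefore gives $\sum_{j\in F\cap D_l}\phi(l,j)\psi_j\le\psi_l$ for every $l$. Moreover, each $j\in F$ satisfies
\[
\frac12<1-\phi(i,j)=\sum_{l\in(i,j]}(1-\phi_l)\phi(l,j).
\]
Consequently,
\[
\sum_{j\in F}\psi_j\le2\sum_{l\in T}(1-\phi_l)\sum_{j\in F\cap D_l}\phi(l,j)\psi_j\le2\sum_{l\in T}(1-\phi_l)\psi_l=2e(T).
\]
The set $C$ is covered by $C_{i,s}$ and the smaller pieces $C\cap D_j$ for $j\in F$. Subadditivity, \eqref{eq:chosen} and the induction hypothesis yield
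\[
g_s(C)\le2\psi_i+4e(T)+4\sum_{j\in F}e\big((C\cap D_j)\setminus\{j\}\big).
\]
The sets on the right are disjoint subsets of $C\setminus\{i\}$, which proves \eqref{eq:all}.

\paragraph{Step 4: Decomposing the optimal scheme.} In the scheme defining $S^*$, let $L_i$ be the likelihood ratio of the observation of $i$: its probability in state 1 divided by its probability in state 0. By Fact~\ref{fact:grid}, in state 0 we have $L_i\in\{0,1,2,4,\dots,2^K\}$. If $i\in S^*\cap I$, then $L_i=2^s$ for some $s$ with $i\in I_s$.

Let $L_i^+$ be the likelihood ratio of the parent of $i$, with $L_i^+:=0$ for a root. Summing over the observations that have positive probability in state 0 gives
\begin{equation}\label{eq:mart}
\E_0[L_i]\le1,\qquad\E_0[L_i^+\mid\sigma_i]\le L_i .
\end{equation}
Define the random variables $\tilde d_i:=d_{i,s}$ and $\tilde e_i:=e_{i,s}$ when $L_i=2^s$, and set both to 0 when $L_i=0$. Partition $\{i:L_i>0\}$ into maximal pieces on which $L_i$ is constant. A piece $C$ with ratio $2^s$ satisfies $g(S^*\cap I\cap C)\le2^sg_s(C)$, and its top $i$ has $L_i^+\ne L_i$. By subadditivity and \eqref{eq:all},
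\begin{equation}\label{eq:cover}
g(S^*\cap I)\le\sum_iL_i\big(2\tilde d_i\,\mathbf 1[L_i^+\ne L_i]+4\tilde e_i\big).
\end{equation}

\paragraph{Step 5: The potential.} Let $a_i(z)$ equal 0 on $[0,1)$, and $A_{i,s}$ on $[2^s,2^{s+1})$ for $0\le s\le K$. For a random variable $L\in[0,2^K]$, put
\[
\Gamma_i(L):=\E_0\Big[\int_0^La_i(z)\,dz+(1-L)A_{i,K}\Big].
\]
The function $a_i-\sum_{c\in\ch(i)}a_c$ is nonnegative and equals $e_{i,s}$ on $[2^{s-1},2^s)$. Since also $\E_0[L_i]\le1$ and $A_{i,K}\ge\sum_{c\in\ch(i)}A_{c,K}$, we obtain
\begin{equation}\label{eq:node}
\Gamma_i(L_i)-\sum_{c\in\ch(i)}\Gamma_c(L_i)\ge\tfrac12\E_0[L_i\tilde e_i].
\end{equation}

Next, let $\lambda_i:=A_{i,s}-d_{i,s}/3$ when $L_i=2^s$, and $\lambda_i:=0$ when $L_i=0$. This variable is determined by $\sigma_i$ and is at most $A_{i,K}$. By \eqref{eq:mart}, $\E_0[(A_{i,K}-\lambda_i)(L_i-L_i^+)]\ge0$. Hence
\[
\Gamma_i(L_i^+)-\Gamma_i(L_i)\ge\E_0\Big[\int_{L_i}^{L_i^+}(a_i(z)-\lambda_i)\,dz\Big],
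\]
where the integral is oriented. It is nonnegative when $L_i=0$, so suppose that $L_i=2^s$. If $L_i^+>L_i$, the interval has length at least $2^s$, and the integrand is at least $d_{i,s}/3$. If $L_i^+<L_i$, the interval is traversed backward, it has length at least $2^{s-1}$, and the integrand is at most $-2d_{i,s}/3$. In both cases the integral is at least $2^sd_{i,s}/3$. Thus
\begin{equation}\label{eq:edge}
\Gamma_i(L_i^+)-\Gamma_i(L_i)\ge\tfrac13\E_0\big[L_i\tilde d_i\,\mathbf 1[L_i^+\ne L_i]\big].
\end{equation}

Add \eqref{eq:node} and \eqref{eq:edge} over all $i$. Since $L_c^+=L_i$ for $c\in\ch(i)$, the left side telescopes to
\[
\sum_{i\text{ root}}\Gamma_i(0)=\sum_{i\text{ root}}A_{i,K}=\val_g(\mathcal P).
\]
By \eqref{eq:cover}, the right side is at least $\frac18\E_0[g(S^*\cap I)]$.
\end{proof}

\end{document}
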